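Claude

*Autonomous unpublished manuscript*

Research Article

# Hierarchical Double Nets over Nonexpansive Semigroups and the Resolvent of the Generator: Cramér's Condition and the Exact Order of the Error

Hierarchical variational inequalities over the fixed points of a nonexpansive semigroup in a Hilbert space can be solved by an implicit double net $x_{s,t}$ containing a mean of the semigroup. We ask what this net computes before any limit is taken. The mean is formed with an arbitrary probability law $\mu$ on $[0,\infty)$ of mean one, dilated by $h>0$, and the net is compared with the exact regularization path of the generator with weight $h/s$. For Browder's net with step $1/n$, the worst relative distance over all semigroups, anchors, and dilations tends to zero if and only if $\mu$ satisfies Cramér's condition. It then has exactly the order of the mean error in the law of large numbers for $\mu$. For the double net, under the usual coefficient assumptions and along $(s_n,t_n)\to(0,0)$, the distance tends to zero for all data and dilations with bounded exact path if and only if Cramér's condition holds and $\int\min\{s_n\nu^2,\nu\}\,d\mu(\nu)=o(t_n)$. For Cesàro means this reads $s_n=o(t_n)$.

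## 1. Introduction

Throughout, $H$ is a nonzero real Hilbert space and $C\subset H$ is nonempty, closed, and convex. For $D\subset C$ and $G:C\to H$, we write $\mathrm{VI}(D,G)$ for the set of $x^*\in D$ such that $\langle Gx^*,x-x^*\rangle\ge0$ for all $x\in D$. Let $\{T(\nu)\}_{\nu\ge0}$ be a nonexpansive semigroup on $C$ with common fixed point set $F$. Zhu [1] studied the problem

$$x^*\in \mathrm{VI}\big(\Omega,\;A-\gamma f-(I-B)S\big),\qquad \Omega=\mathrm{VI}(F,A-S),\tag{1}$$

in which $A,B$ are strongly positive operators, $f$ is a contraction, and $S$ is nonexpansive. The solution is obtained there from the net

$$x_{s,t}=P_C\Big[s\big(t\gamma f(x_{s,t})+(I-tB)Sx_{s,t}\big)+(I-sA)\frac1{\lambda_s}\int_0^{\lambda_s}T(\nu)x_{s,t}\,d\nu\Big]\tag{2}$$

by letting first $s\to0$ and then $t\to0$. The window $\lambda_s$ is left unspecified in [1], although the proof uses $\lambda_s\to\infty$.

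Double nets for a single mapping go back to Moudafi and Maingé [2] and Xu [3]. Cianciaruso et al. [4] showed that they need not have a joint limit. Browder's implicit net [5] was extended to semigroups by Shioji and Takahashi [6], with long Cesàro windows, and by Suzuki [7], with a single short time. Methods that reach a hierarchical solution in one limit commonly assume an error bound or a condition of Attouch–Czarnecki type; see [8, 9].

These works concern limits. We ask instead which problem (2) solves for given positive values of $s$, $t$, and $\lambda_s$. Let $M$ be the maximal monotone generator of the semigroup, and put $G_t=A-t\gamma f-(I-tB)S$. Replacing the mean formally by $I-\frac{\lambda_s}2M$ suggests the inclusion

$$0\in\frac{\lambda_s}{2s}My+G_ty.\tag{3}$$

This replacement is reasonable only for short windows and regular orbits, whereas the windows in (2) are long. We show that (3) is nevertheless the right answer when $s/t$ is small, with an error bound that involves neither the window nor the generator.

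We also determine which means have this property. Let $\tau\ge0$ be a random variable with law $\mu$ and $\mathbb E\tau=1$, and put

$$T_h^\mu x=\mathbb E\,T(h\tau)x,\qquad h>0.\tag{4}$$

The mean in (2) is the case where $\tau$ is uniform on $[0,2]$ and $h=\lambda_s/2$. The law satisfies *Cramér's condition* if $\limsup_{|\xi|\to\infty}|\mathbb Ee^{i\xi\tau}|<1$. This holds if $\mu$ has a nonzero absolutely continuous part, and for some singular laws such as the Cantor distribution. It fails for all purely atomic laws.

The answer is simplest for Browder's net. For $a\in H$ and an integer $n\ge8$, let

$$x=P_C\Big[\frac1n a+\Big(1-\frac1n\Big)T_h^\mu x\Big],\qquad y=(I+nhM)^{-1}a.\tag{5}$$

Let $\Delta_\mu(n)$ be the supremum of $\|x-y\|/\|a-y\|$ over all $H$, $C$, semigroups, $h$, and $a\ne y$. If Cramér's condition fails, then $\Delta_\mu(n)\ge1$. If it holds, then

$$\Delta_\mu(n)\asymp\mathbb E\Big|\frac{\tau_1+\dots+\tau_n}{n}-1\Big|,\tag{6}$$

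where the $\tau_j$ are independent copies of $\tau$ and the implied constants depend only on $\mu$ (Corollary 15). Under the coefficient assumptions of Problem 1 below, Theorems 9 and 13 give the corresponding sharp estimate for the double net. Theorem 14 determines exactly how small $s$ must be relative to $t$.

The closest earlier results are the following. For a fixed semigroup, the resolvents of $(I-T(h))/h$ converge to those of $M$ as $h\to0$. This is central to Kōmura's generation theorem [10, 11], and resolvent convergence of this kind is the hypothesis of the Brezis–Pazy approximation theory [12]. It corresponds to $\tau\equiv1$, for which no uniform estimate holds. Quantitative comparisons of nonlinear orbits with resolvents, in terms of moduli of the operator, are given by Pischke [13]. Optimal rates for linear approximation formulas on domains of powers of the generator are due to Gomilko and Tomilov [14]. A square root of probabilistic origin also appears in the nonlinear Chernoff lemma of Miyadera and Oharu [15].

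For a linear semigroup on $H$, the point $x$ in (5) is the mean of the orbit of $a$ at a geometric sum of random times. The comparison is then an operator form of Rényi's theorem [16], and Cramér's condition is familiar from renewal theory [17]. No such representation is available for nonlinear semigroups, and the answer is different. For a Cramér law of finite variance the linear error is $O(1/n)$ (Remark 16), while (6) has order $n^{-1/2}$. We know of no earlier estimate of this distance that is uniform over nonlinear semigroups and windows.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $N_C$ for the normal cone. Thus $x=P_Cb$ means that $x\in C$ and $\langle x-b,x-p\rangle\le0$ for all $p\in C$. A nonexpansive semigroup on $C$ is a family of nonexpansive mappings $T(\nu):C\to C$ such that $T(0)=I$, $T(\nu+\theta)=T(\nu)T(\theta)$, and every orbit is continuous.

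**Lemma 1** (see [10] and [11, Chapters III and IV]). *There is a unique maximal monotone operator $M$ with $\overline{D(M)}=C$ such that, for $x\in D(M)$, the orbit $u=T(\cdot)x$ is the Lipschitz solution of $u'\in-Mu$, $u(0)=x$. Moreover $F=M^{-1}0$. For $x\in C$, $w\in My$, and $\nu\ge0$, we have $\|T(\nu)y-y\|\le\nu\|w\|$ and*

$$\frac12\|T(\nu)x-y\|^2\le\frac12\|x-y\|^2+\int_0^\nu\langle w,y-T(\theta)x\rangle\,d\theta.\tag{7}$$

**Lemma 2** (cf. Browder [18]). *Let $\mathcal M$ be maximal monotone, and let $G:\overline{D(\mathcal M)}\to H$ be Lipschitz and $\sigma$-strongly monotone. For each $r>0$, the inclusion $0\in r\mathcal My+Gy$ has a unique solution $y_r$. If $Z=\mathcal M^{-1}0\neq\emptyset$, then $y_r$ converges in norm, as $r\to\infty$, to the unique point $p$ of $\mathrm{VI}(Z,G)$.*

*Proof.* The solutions are the fixed points of $(I+\delta r\mathcal M)^{-1}(I-\delta G)$, which is a contraction for small $\delta>0$. Monotonicity gives $\sigma\|y_r-p\|^2\le\langle Gp,p-y_r\rangle$. Hence $y_r$ is bounded and $Gy_r/r\to0$, so its weak cluster points lie in $Z$. Therefore $\limsup\langle Gp,p-y_r\rangle\le0$. □

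From now on $\tau\ge0$ has law $\mu$ and mean one, and $\hat\mu(\xi)=\mathbb Ee^{i\xi\tau}$. We write $\mathbb E[X;\mathcal E]$ for the integral of $X$ over an event $\mathcal E$.

**Lemma 3.** *If $\mu$ satisfies Cramér's condition, then $\inf_{|\xi|\ge1}\mathbb E(1-\cos\xi\tau)>0$. Otherwise there are $h_k\to+\infty$ with $\hat\mu(h_k)\to1$.*

*Proof.* If $\mathbb E(1-\cos\xi\tau)=0$ for some $\xi\ne0$, then $\hat\mu(k\xi)=1$ for all integers $k$, and Cramér's condition fails. The first assertion follows by continuity.

If the condition fails, choose $\xi_k$ with $h_k:=\xi_{k+1}-\xi_k\to+\infty$ and $\hat\mu(\xi_k)\to\zeta$, where $|\zeta|=1$. Then $e^{i\xi_k\tau}\to\zeta$ in $L^2$, so $\hat\mu(h_k)\to1$. □

For $\eta>0$, the function $u\mapsto u^{-2}\,\mathbb E\min\{\eta\tau^2,u\tau\}$ is continuous and strictly decreasing on $(0,\infty)$, from $\infty$ to $0$. Hence there is a unique $\varepsilon=\varepsilon(\eta)>0$ such that

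$$\varepsilon^2=\mathbb E\min\{\eta\tau^2,\varepsilon\tau\}=\eta\,\mathbb E[\tau^2;\tau\le K]+\varepsilon\,\mathbb E[\tau;\tau>K],\qquad K:=\varepsilon/\eta.\tag{8}$$

Dominated convergence shows that $\varepsilon(\eta)\to0$ as $\eta\to0$. We also put

$$\omega(s)=\mathbb E\min\{s\tau^2,\tau\},\qquad v=\omega(1)\in(0,1].\tag{9}$$

If $\mathbb E\tau^2<\infty$, then $\varepsilon(\eta)\asymp\sqrt\eta$ and $\omega(s)\asymp s$ near zero. If $\mathbb P(\tau>\nu)\asymp\nu^{-p}$ at infinity, with $1<p<2$, then $\varepsilon(\eta)\asymp\eta^{1-1/p}$ and $\omega(s)\asymp s^{p-1}$.

**Lemma 4.**

(i) *For $0<\eta\le1$, we have $v\sqrt\eta\le\varepsilon(\eta)\le1$ and $\omega(\eta)\ge v\eta$.*

(ii) *If $\omega(s)\le\sigma$, then $\varepsilon(s\sigma)\le\sqrt{\sigma\omega(s)}$.*

(iii) *If $\tau$ is not constant, then $\varepsilon(1/n)\asymp\mathbb E|n^{-1}(\tau_1+\dots+\tau_n)-1|$ for $n\ge1$, with constants depending only on $\mu$.*

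*Proof.* The expectation $\mathbb E\min\{\eta\tau^2,u\tau\}$ is at least $v^2\eta$ for $u=v\sqrt\eta$, and at most $1$ for $u=1$. This gives the bounds on $\varepsilon$ in (i), and the bound on $\omega$ is immediate. In (ii), $u=\sqrt{\sigma\omega(s)}$ satisfies $u\le\sigma$, so $\mathbb E\min\{s\sigma\tau^2,u\tau\}\le\sigma\omega(s)=u^2$.

For (iii), put $V_X(L)=\mathbb E\min\{X^2,L|X|\}$, and let $K_X(n)$ be the positive root of $L^2=nV_X(L)$. A theorem of Klass [19] states that, for independent copies $X_j$ of a nonconstant random variable $X$ of mean zero, the ratio $\mathbb E|X_1+\dots+X_n|/K_X(n)$ lies between two positive absolute constants. We have

$$V_{X\pm1}(L)\le4V_X(L)+4\min\{1,L\},\qquad V_X(L)\ge\min\{1,L\}V_X(1).$$

Thus $V_\tau\asymp V_{\tau-1}$ on $(0,\infty)$. Since $V_X(L)/L$ is nonincreasing, it follows that $K_{\tau-1}(n)\asymp K_\tau(n)=n\varepsilon(1/n)$. □

In the next three lemmas, $x\in C$ is arbitrary and

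$$\psi(\nu)=\|T(\nu)x-x\|,\qquad \Psi=\max_{0\le\nu\le1}\psi(\nu),\qquad e=x-T_1^\mu x.$$

The function $\psi$ is subadditive, so $\psi(\nu)\le(1+\nu)\Psi$. In particular, the Bochner integral (4) exists and defines a nonexpansive self-mapping of $C$.

**Lemma 5.** *Let $w\in My$, $z=x-y$, and $L>0$. Then*

$$\langle e-w,z\rangle\ge\frac12\mathbb E[\psi(\tau)^2;\tau\le L]-\|w\|\,\mathbb E\Big[\int_0^\tau\psi;\ \tau\le L\Big]-2\|w\|\|z\|\,\mathbb E[\tau;\tau>L].\tag{10}$$

*Proof.* Write $T(\nu)x-y=z+(T(\nu)x-x)$ in (7) and expand. This yields

$$\langle x-T(\nu)x-\nu w,z\rangle\ge\frac12\psi(\nu)^2-\|w\|\int_0^\nu\psi.$$

Since $I-T(\nu)$ is monotone, we also have

$$\langle x-T(\nu)x-\nu w,z\rangle\ge\langle y-T(\nu)y-\nu w,z\rangle\ge-2\nu\|w\|\|z\|.$$

Put $\nu=\tau$, use the first bound on $\{\tau\le L\}$ and the second on $\{\tau>L\}$, and take expectations. □

Cramér's condition enters the upper bounds through the following inequality of Poincaré type.

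**Lemma 6.** *If $\mu$ satisfies Cramér's condition, there are $L_0,b>0$, depending only on $\mu$, such that*

$$\Psi^2\le b\,\mathbb E[\psi(\tau)^2;\tau\le L_0].\tag{11}$$

*Proof.* Let $c_0$ be the infimum in Lemma 3, and choose $L_0\ge1$ with $\mathbb P(\tau>L_0)\le c_0/4$. The function $q(\xi)=\mathbb E[1-\cos\xi\tau;\tau\le L_0]$ is at least $c_0/2$ for $|\xi|\ge1$. For $0<|\xi|<1$, the inequality $q(k\xi)\le k^2q(\xi)$ with $k=\lceil1/|\xi|\rceil$ gives $q(\xi)\ge c_0\xi^2/8$. With $\kappa=4/c_0\ge2$, we obtain

$$1-\cos\xi\theta\le\kappa q(\xi),\qquad \xi\in\mathbb R,\quad 0\le\theta\le1.\tag{12}$$

Put $u(\ell)=T(\ell)x$, $N=64\kappa L_0^3$, and $d^2=\mathbb E[\psi(\tau)^2;\tau\le L_0]$. Let $U:\mathbb R\to H$ equal $u$ on $[0,N]$, $u(0)$ to the left of this interval, and $u(N)$ to the right. For $\theta\ge0$, the increment $U_\theta=U(\cdot+\theta)-U$ is continuous and compactly supported, and

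$$U_\theta(\cdot+1)-U_\theta=U_1(\cdot+\theta)-U_1.$$

Taking Fourier transforms in the complexification of $H$, we get

$$\|\widehat U_\theta(\xi)\|^2=(1-\cos\xi\theta)\,\frac{\|\widehat U_1(\xi)\|^2}{1-\cos\xi},\qquad\xi\notin2\pi\mathbb Z.$$

By (12) and the theorems of Plancherel and Tonelli,

$$\|U_\theta\|_{L^2}^2\le\kappa\,\mathbb E\big[\|U_\tau\|_{L^2}^2;\tau\le L_0\big],\qquad0\le\theta\le1.\tag{13}$$

Let $0\le\nu\le L_0$. On $[0,N-\nu]$ we have $\|U_\nu\|\le\psi(\nu)$. The rest of the support of $U_\nu$ has measure at most $2L_0$, and there $\|U_\nu\|\le\max_{[0,L_0]}\psi\le2L_0\Psi$. Hence $\|U_\nu\|_{L^2}^2\le N\psi(\nu)^2+8L_0^3\Psi^2$.

On the other hand, $\ell\mapsto\|u(\ell+\theta)-u(\ell)\|$ is nonincreasing. For $\ell\ge N$ and $0\le\theta\le1$, the left side of (13) is therefore at least $\frac N2\|u(\ell+\theta)-u(\ell)\|^2$. Our choice of $N$ gives

$$\|u(\ell+\theta)-u(\ell)\|\le\sqrt{2\kappa}\,d+\tfrac12\Psi,\qquad\ell\ge N,\quad0\le\theta\le1.\tag{14}$$

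It remains to carry this estimate back to time zero. Since $q\not\equiv0$, there is $\nu_0>0$ with $p_0=\mathbb P(\nu_0\le\tau\le L_0)>0$. Some $\nu_1\in[\nu_0,L_0]$ satisfies $\psi(\nu_1)\le d/\sqrt{p_0}$. Put $k=\lceil N/\nu_0\rceil$ and $\ell=k\nu_1\ge N$. Then $\psi(\ell)\le kd/\sqrt{p_0}$ and $\|u(\theta)-u(\ell+\theta)\|\le\psi(\ell)$. By (14),

$$\psi(\theta)\le2\psi(\ell)+\|u(\ell+\theta)-u(\ell)\|\le\Big(\frac{2k}{\sqrt{p_0}}+\sqrt{2\kappa}\Big)d+\frac12\Psi.$$

Taking the maximum over $\theta\in[0,1]$ proves (11). □

**Lemma 7.** *If $\mu$ satisfies Cramér's condition, there is $\beta>0$, depending only on $\mu$, such that $\Psi\le\beta\|e\|$.*

*Proof.* Choose $L\ge L_0$ with $\mathbb E[\tau;\tau>L]\le1/4$, and put $R=4b(1+L/2)^2$. Apply (10) with $y=(I+RM)^{-1}x$ and $w=(x-y)/R$, so that $z=Rw$. We have $\mathbb E[\int_0^\tau\psi;\tau\le L]\le(1+L/2)\Psi$. Hence, by (11),

$$R\|w\|\|e\|\ge\frac R2\|w\|^2+\frac{\Psi^2}{2b}-\Big(1+\frac L2\Big)\|w\|\Psi\ge\frac R4\|w\|^2+\frac{\Psi^2}{4b}.$$

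The left side is at most $\frac R4\|w\|^2+R\|e\|^2$. Thus $\Psi^2\le4bR\|e\|^2$. □

For qualitative characterizations of fixed points by Cesàro means, and their failure in a general Banach space, see Suzuki [20].

## 3. Main Results

We first fix the assumptions on (1).

**Problem 1.** Let $\{T(\nu)\}_{\nu\ge0}$ be a nonexpansive semigroup on $C$ with generator $M$. Let $f:C\to H$ be a $\rho$-contraction, and let $S:C\to C$ be nonexpansive. Let $A,B$ be bounded linear operators on $H$ and $\gamma\ge0$, with

$$\langle Ax,x\rangle\ge\tilde\lambda\|x\|^2\ \ (x\in H),\qquad\tilde\lambda\ge1,\qquad\|I-B\|\le1-\tilde\gamma,\qquad\gamma\rho<\tilde\gamma\le1.$$

We call these objects the *data*. When $\Omega\neq\emptyset$, the objective is the solution $x^*$ of (1).

The bound on $\|I-B\|$ is also used in [1]. We do not require $A$ or $B$ to be self-adjoint. For $0<t\le1$, set

$$Q_t=t\gamma f+(I-tB)S,\qquad G_t=A-Q_t,\qquad\sigma_t=\tilde\lambda-1+(\tilde\gamma-\gamma\rho)t.$$

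Since $\|I-tB\|\le1-t\tilde\gamma$, the mapping $Q_t$ has Lipschitz constant at most $\tilde\lambda-\sigma_t<1$. Hence $G_t$ is $\sigma_t$-strongly monotone and $2\|A\|$-Lipschitz. Note that $\|A\|\ge\max\{1,\sigma_t\}$.

**Algorithm 8.** Given $s,h>0$ and $t\in(0,1]$, let $x_{s,t}$ be the fixed point of

$$W(x)=P_C\big[sQ_tx+(I-sA)T_h^\mu x\big].\tag{15}$$

For $r>0$, let $y_{r,t}$ be the solution of

$$0\in rMy+G_ty.\tag{16}$$

The point $y_{r,t}$ exists by Lemma 2. We have

$$\|I-sA\|\le(1-2s\tilde\lambda+s^2\|A\|^2)^{1/2}\le1-s\tilde\lambda+\tfrac12s^2\|A\|^2.$$

Thus $W$ is a contraction when $s\|A\|^2<2\sigma_t$. It is also a contraction when $A$ is self-adjoint and $s\|A\|\le1$, because then $\|I-sA\|\le1-s\tilde\lambda$. The point $x=x_{s,t}$ is characterized in $C$ by

$$\big\langle(I-sA)e+sG_tx,\;x-p\big\rangle\le0\quad\forall p\in C,\qquad e=x-T_h^\mu x.\tag{17}$$

Our first theorem compares the two nets. It does not require the semigroup to have a fixed point.

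**Theorem 9.** *Let $\mu$ satisfy Cramér's condition. There is a constant $c_\mu$, depending only on $\mu$, with the following property. For all data of Problem 1, all $h>0$, and all $s>0$, $t\in(0,1]$ such that*

$$8\|A\|^2s\le\sigma_t,\qquad\|A\|\,\varepsilon(s\sigma_t)\le\sigma_t,\tag{18}$$

*we have*

$$\|x_{s,t}-y_{h/s,t}\|\le c_\mu\,\frac{\varepsilon(s\sigma_t)}{\sigma_t}\,\|G_ty_{h/s,t}\|.\tag{19}$$

*Proof.* Replacing $T(\nu)$ by $T(h\nu)$ and $M$ by $hM$, we may assume that $h=1$. Write

$$x=x_{s,t},\quad y=y_{1/s,t},\quad z=x-y,\quad g=\|G_ty\|,$$

$$\alpha=\|A\|,\quad\sigma=\sigma_t,\quad\eta=s\sigma,\quad\varepsilon=\varepsilon(\eta).$$

By (18), $\eta\le s\alpha\le1/8$. By (16), $w:=-sG_ty$ belongs to $My$, and $\|w\|=sg$.

Taking $p=T_1^\mu x$ in (17) gives $(1-s\alpha)\|e\|\le s\|G_tx\|$. Hence

$$\|e\|\le2s(g+2\alpha\|z\|).\tag{20}$$

Taking $p=y$ and using the strong monotonicity of $G_t$ gives

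$$\eta\|z\|^2+\langle e-w,z\rangle\le s\alpha\|e\|\|z\|.\tag{21}$$

We now apply Lemma 5 with $L=K=\varepsilon/\eta$. By (8), $\mathbb E[\tau;\tau>K]\le\varepsilon$ and $\mathbb E[\tau^2;\tau\le K]\le\varepsilon^2/\eta$. Lemmas 4(i) and 7 then show that

$$\mathbb E\Big[\int_0^\tau\psi;\ \tau\le K\Big]\le\Big(1+\frac{\varepsilon^2}{2\eta}\Big)\Psi\le\frac{2\beta}{v^2}\,\frac{\varepsilon^2}{\eta}\,\|e\|.$$

Insert (10) into (21), discard the term containing $\psi^2$, and multiply by $\sigma/s$. With $Z=\sigma\|z\|$, this yields

$$Z^2\le\alpha\|e\|Z+\frac{2\beta}{v^2}\,\varepsilon^2g\,\frac{\|e\|}s+2\varepsilon gZ.$$

By (20) and (18),

$$\alpha\|e\|Z\le2s\alpha gZ+\frac12Z^2,\qquad\varepsilon^2g\,\frac{\|e\|}s\le2\varepsilon^2g^2+4\varepsilon gZ.$$

Also $s\alpha\le\sqrt\eta\le\varepsilon/v$. It follows that $Z^2\le c(\varepsilon^2g^2+\varepsilon gZ)$, where $c$ depends only on $\beta$ and $v$. Solving this quadratic inequality gives (19). □

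The converse results rest on three examples, which correspond to three different sources of error. In each of them $B=I$, $\gamma=1$, and $f$ is constant. We take $\tilde\lambda=\tilde\gamma=1$ and $\rho=0$, so that $\sigma_t=t$. We assume $s\le1/8$ and abbreviate $x=x_{s,t}$, $y=y_{h/s,t}$. The Euclidean plane is identified with $\mathbb C$.

**Example 10** (resonance). Let $H=C=\mathbb C$, $T(\nu)x=e^{i\nu}x$, $A=S=I$, and $f\equiv1$. Then $M=-iI$ and $G_tx=t(x-1)$, so

$$x=\frac{st}{st+(1-s)(1-\hat\mu(h))},\qquad y=\frac{st}{st-ih}.$$

Suppose that Cramér's condition fails. For fixed $s,t$, along the sequence $h_k$ of Lemma 3, we have $x\to1$ and $y\to0$.

**Example 11** (stopped translation). Let $H=\mathbb R$, $C=[0,\infty)$, and $T(\nu)x=(x-\nu)_+$. The generator is $M=1+N_C$. Take $A=I$, $Sx=x+1$, $f\equiv1$, and $h=s$. Then $G_tx=tx-1$, $y=0$, and $|G_ty|=1$.

Here $e=\mathbb E\min\{x,s\tau\}$. Taking $p=x+1$ in (17) gives $(1-s)e+s(tx-1)\ge0$, and therefore $tx\ge\mathbb E(\tau-x/s)_+$. Consequently, for every $L>0$,

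$$x\le\frac{sL}2\quad\Longrightarrow\quad tx\ge\frac12\,\mathbb E[\tau;\tau>L].\tag{22}$$

**Example 12** (stopped rotation). Let $C$ be the closed upper half-plane, and put

$$T(\nu)(\varrho e^{i\theta})=\varrho e^{i\min\{\theta+\nu,\pi\}},\qquad\varrho\ge0,\quad0\le\theta\le\pi.$$

These curves solve $u'\in iu-N_C(u)$, so this is the semigroup generated by $M=-iI+N_C$. For $a>0$, take $A=S=I$, $f\equiv a-i/t$, and $h=s/a$. Then $G_tx=t(x-a)+i$, $y=a$, and $|G_ty|=1$.

Put $c_h=\mathbb E(1-\cos\min\{h\tau,\pi\})$ and $b_h=\mathbb E\sin\min\{h\tau,\pi\}\in[0,h]$. At a real point $u\in(0,a]$ we have $e=u(c_h-ib_h)$, and

$$(I-sA)e+sG_tu=\big[(1-s)c_hu+st(u-a)\big]+i\big[s-(1-s)ub_h\big].\tag{23}$$

The imaginary part is nonnegative, since $ub_h\le ah=s$. Hence (17) holds at the point $u$ where the real part vanishes. We obtain

$$|x-y|=\frac{a(1-s)c_h}{st+(1-s)c_h},\qquad c_h\ge\frac{2h^2}{\pi^2}\,\mathbb E[\tau^2;\tau\le1/h],\tag{24}$$

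where the second formula uses $1-\cos\theta\ge2\theta^2/\pi^2$ on $[0,\pi]$.

For $a=1$, the same formulas can be obtained with data independent of $t$. Translate $C$ and the semigroup by $i$, and take $A(u+iu')=u+2iu'$, $S=I$, $f\equiv1+i$, and $h=s$. Then $G_t(u+i)=t(u-1)+i$ for real $u$, and $y=1+i$. The only change in (23) is that the imaginary part becomes $s-(1-2s)ub_h\ge0$. Thus (24) remains valid.

**Theorem 13.** *Let $\mu$ be any law on $[0,\infty)$ of mean one, and let $0<s\le1/8$ and $0<t\le1$. There are $h>0$ and data with $\dim H\le2$, $A=B=I$, $\gamma=1$, $f$ constant, and $\sigma_t=t$, such that*

$$\|x_{s,t}-y_{h/s,t}\|\ge\frac{\varepsilon(st)}{13\,t}\,\|G_ty_{h/s,t}\|>0.\tag{25}$$

*If $\mu$ does not satisfy Cramér's condition, then $\varepsilon(st)/13$ may be replaced by any number in $(0,1)$.*

*Proof.* Put $\eta=st$, $\varepsilon=\varepsilon(\eta)$, and $K=\varepsilon/\eta$. One of the two terms on the right of (8) is at least $\varepsilon^2/2$.

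Suppose first that $\mathbb E[\tau;\tau>K]\ge\varepsilon/2$, and consider Example 11. If $x>sK/2$, then $tx>\varepsilon/2$. Otherwise (22) gives $tx\ge\varepsilon/4$. In both cases (25) holds.

Suppose next that $\eta\,\mathbb E[\tau^2;\tau\le K]\ge\varepsilon^2/2$. In Example 12, choose $a=\varepsilon/t$, so that $h=1/K$. Then (24) gives $c_h\ge\eta/\pi^2$, and

$$t|x-y|\ge\varepsilon\,\frac{7/8}{\pi^2+7/8}>\frac{\varepsilon}{13}.$$

Finally, if Cramér's condition fails, then in Example 10 the ratio $t|x-y|/|G_ty|=|x-y|/|1-y|$ tends to $1$ along $h_k$. □

We can now describe exactly when the two nets are interchangeable.

**Theorem 14.** *Let $\mu$ be a law on $[0,\infty)$ of mean one, and let $s_n,t_n\in(0,1)$ tend to zero. The following statements are equivalent.*

(a) *The law $\mu$ satisfies Cramér's condition, and $\mathbb E\min\{s_n\tau^2,\tau\}=o(t_n)$.*

(b) *For all data of Problem 1 and all $h_n>0$ such that $y_n:=y_{h_n/s_n,t_n}$ is bounded, the mapping (15) with parameters $s_n,t_n,h_n$ is a contraction for large $n$, and its fixed point $x_n$ satisfies $\|x_n-y_n\|\to0$.*

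*Under* (a)*, the conclusion of* (b) *also holds if $x_n$, rather than $y_n$, is assumed to be bounded.*

*Proof.* Assume (a). Since $\sigma_t\ge(\tilde\gamma-\gamma\rho)t$, we have $\omega(s_n)/\sigma_{t_n}\to0$. Lemma 4 gives

$$\frac{s_n}{\sigma_{t_n}}\to0,\qquad\delta_n:=c_\mu\frac{\varepsilon(s_n\sigma_{t_n})}{\sigma_{t_n}}\to0.$$

For large $n$, therefore, (18) holds and (15) is a contraction. By Theorem 9,

$$\|x_n-y_n\|\le\delta_n\|G_{t_n}y_n\|\le\delta_n\big(\|G_{t_n}x_n\|+2\|A\|\,\|x_n-y_n\|\big).$$

The mappings $G_t$ are bounded on bounded sets, uniformly in $t$. This proves (b) and the last assertion.

Conversely, assume (b). If Cramér's condition failed, then in Example 10 we could choose $h_n$ with $|x_n-1|<1/n$ and $|y_n|<1/n$, contrary to (b).

In Example 11, statement (b) gives $x_n\to0$. Applying (22) with $L=1/s_n$, we get

$$\mathbb E[\tau;\tau>1/s_n]=o(t_n).$$

In the translated form of Example 12, statement (b) and (24) give $c_{s_n}=o(s_nt_n)$, and hence

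$$s_n\,\mathbb E[\tau^2;\tau\le1/s_n]=o(t_n).$$

The sum of these two quantities is $\omega(s_n)$, so (a) holds. □

For a Cramér law of finite variance, the condition in (a) is $s_n=o(t_n)$. For a Cramér law with tail of order $\nu^{-p}$, $1<p<2$, it is $s_n^{p-1}=o(t_n)$.

**Corollary 15.** *Let $\mu$ have mean one, and let $n\ge8$. If $\mu$ satisfies Cramér's condition, then*

$$\frac1{13}\,\varepsilon(1/n)\le\Delta_\mu(n)\le c_\mu\,\varepsilon(1/n),$$

*and (6) holds. Otherwise $\Delta_\mu(n)\ge1$.*

*Proof.* Take $A=B=I$, $\gamma=1$, $f\equiv a$, $t=1$, and $s=1/n$. Then Algorithm 8 reduces to (5), with $\sigma_1=1$ and $G_1y=y-a$. Condition (18) holds by Lemma 4(i). Apply Theorems 9 and 13. A Cramér law is not concentrated at a point, so Lemma 4(iii) gives (6). □

**Remark 16.** The order $n^{-1/2}$ is a nonlinear effect. Let $\mu$ be a Cramér law of finite variance, and let the semigroup in (5) be linear, with $C=H$. We may take $h=1$. Put

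$$s=1/n,\qquad w=My=s(a-y),\qquad\widetilde T=\int_0^\infty\mathbb P(\tau>\nu)T(\nu)\,d\nu.$$

Since $y-T_1^\mu y=\widetilde Tw$, we find that

$$x-y=u-(1-s)\widetilde Tu,\qquad u=\big(I-(1-s)T_1^\mu\big)^{-1}w.$$

Here $s\|u\|\le\|w\|$ and $\|u-T_1^\mu u\|\le2\|w\|$. Lemma 7 gives $\|u-T(\nu)u\|\le2\beta(1+\nu)\|w\|$. Consequently,

$$\|x-y\|\le\big(1+\beta(2+\mathbb E\tau^2)\big)\frac{\|a-y\|}n.$$

For the original net, the constant can be made explicit.

**Corollary 17.** *For the data of Problem 1, let $\lambda_s>0$ be arbitrary, and suppose that $s\|A\|^2<2\sigma_t$. Then the solutions $x_{s,t}$ of (2) and $y$ of (3) satisfy*

$$\|x_{s,t}-y\|\le\frac{2\sqrt s}{\sqrt3\,\big(\sqrt{2\sigma_t}-\|A\|\sqrt s\big)}\,\|G_ty\|.$$

*Proof.* Let $\tau$ be uniform on $[0,2]$, and use the normalization and notation of the proof of Theorem 9. Put $d^2=\mathbb E\psi(\tau)^2$, so that $\|e\|\le d$. By the Cauchy–Schwarz inequality,

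$$\mathbb E\int_0^\tau\psi=\int_0^2\Big(1-\frac\nu2\Big)\psi(\nu)\,d\nu\le\frac{2d}{\sqrt3}.$$

Inequality (21) does not depend on (18). Combining it with (10) for $L=2$ gives

$$s\sigma\|z\|^2\le sd\Big(\alpha\|z\|+\frac{2g}{\sqrt3}\Big)-\frac{d^2}2\le\frac{s^2}2\Big(\alpha\|z\|+\frac{2g}{\sqrt3}\Big)^2.$$

Take square roots and solve for $\|z\|$. □

We conclude by returning to problem (1).

**Corollary 18.** *For the data of Problem 1, suppose that $\Omega\ne\emptyset$ and that $\mu$ satisfies Cramér's condition.*

(i) *Fix $t\in(0,1)$. If $s\to0$ and $h/s\to\infty$, then $x_{s,t}$ converges in norm to the unique point $x_t$ of $\mathrm{VI}(F,G_t)$. Moreover, $x_t\to x^*$ as $t\to0$.*

(ii) *Let $(s_n,t_n)\to(0,0)$ with $\omega(s_n)=o(t_n)$, and let $h_n>0$. Then $x_n\to x^*$ if and only if $y_{h_n/s_n,t_n}\to x^*$.*

(iii) *There is a function $r_0:(0,1)\to(0,\infty)$, depending on the data but not on $\mu$, such that in* (ii) *we have $x_n\to x^*$ whenever $h_n\ge r_0(t_n)s_n$ for all $n$.*

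*Proof.* Lemma 2 with $\mathcal M=M$ gives $y_{r,t}\to x_t$ as $r\to\infty$. For fixed $t$, condition (18) holds for small $s$, and $\varepsilon(s\sigma_t)\to0$. The first assertion of (i) now follows from Theorem 9.

The operator $\mathcal M=A-SP_C+N_F$ is maximal monotone, because $A-SP_C$ is monotone and Lipschitz on $H$. Its set of zeros is $\Omega$. Since $G_t=(1-t)(A-S)+tG_1$, we have

$$0\in\frac{1-t}t\,\mathcal Mx_t+G_1x_t.$$

A second application of Lemma 2 gives $x_t\to x^*$.

Assertion (ii) follows from Theorem 14. For (iii), choose $r_0(t)$ so that $\|y_{r,t}-x_t\|\le t$ for all $r\ge r_0(t)$, and apply (i) and (ii). □

In particular, along any prescribed sequence $(s_n,t_n)\to(0,0)$ with $s_n=o(t_n)$, sufficiently long windows make the net (2) converge to $x^*$, without an error bound. The required window length depends on the data, and we do not give an explicit value for it.
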